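\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\QED}{$\mathcal{QED}$.}

\begin{document}

\title{Dimension-free Gaussian coupling at the\\ Koml\'os--Major--Tusn\'ady rate for high dimensional\\ arrays with martingale coordinates}
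\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a sum of $n$ independent bounded random vectors in $\R^k$, each of whose coordinates form a martingale, can be coupled with a Gaussian vector of the same covariance so that the largest coordinate error is $O(\ln n)$, with an exponential tail. The constant is universal. The dimension $k$ is arbitrary, the vectors need not be identically distributed, and nothing is assumed about conditional variances. This extends the Koml\'os--Major--Tusn\'ady approximation from bounded random walks to all sums of independent bounded martingales, where Skorokhod embedding gives about $n^{1/4}$. A Berry--Esseen bound of order $\ln(n)/\sqrt n$ over rectangles follows in every dimension, and we show that this order is exact. We also obtain dimension-free couplings for unbounded and for physical dependent arrays, and apply the results to a pivotal max-test.
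\end{abstract}

\section{Introduction}

This paper concerns the joint law of the sums
\[
\cS_i:=\sum_{t=1}^n x_{i,t},\qquad i=1,\dots,k,
\]
of a zero mean array when the dimension $k$ is unrestricted. If nothing is known about dependence across the coordinates $i$, even a law of large numbers for $\max_i|\cS_i|/n$ requires a bound on $k$. \citet[Theorem 2.5]{Hill} observed that no bound is needed when the coordinates form a martingale in $i$, because Doob's inequality reduces the maximum to the last coordinate. He proposes a wider study of cross-coordinate dependence as an open direction. Inference, however, rests on Gaussian approximations, and in each application of that paper these restrict $k$ again. We ask whether martingale coordinates make the Gaussian approximation itself dimension-free, and at what rate.

The answer is that the best rate available for a random walk holds for every such array. Let the vectors $x_t=[x_{i,t}]_{i=1}^k$ be independent over $t$ and martingales over $i$, with $|x_{k,t}|\le b$. We construct a Gaussian vector $\cG$ with the covariance of $\cS$ such that
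\begin{equation}\label{intro}
\PP\Big(\max_{1\le i\le k}|\cS_i-\cG_i|>Kb\{\ln(2+n)+u\}\Big)\le e^{-u}\quad\text{for all }u\ge0,
\end{equation}
where $K$ is a universal constant. Each martingale may jump or diffuse, and its volatility may depend on its whole past in any way.

High dimensional central limit theory bounds the error over rectangles in terms of $\ln k$; see \citet{CCK}, \citet{FangKoike} and \citet{CCKoike}. In the recent preprint \emph{Gaussian approximation for maxima under physical dependence} (arXiv:2612.26982), and the work discussed there, dimension enters through the Gaussian width times a logarithm. These results compare probabilities of rectangles or laws of maxima. They do not couple the two vectors, as is needed for general functionals. Couplings of Yurinskii's type do, at a cost that is polynomial in the dimension \citep[e.g.][where the martingale property is over $t$]{CMU}.

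The closest precedents for (\ref{intro}) are strong approximations. \citet{KMT1,KMT2} [KMT] obtained the rate $\ln n$ for iid partial sums and for the uniform empirical process, and \citet{Sakhanenko} for heterogeneous partial sums. The rate cannot be improved \citep{Bartfai}. It has been carried over to models built from Poisson or empirical processes, including density dependent Markov chains \citep{Kurtz} and the basic martingale under random censoring \citep{Koning}. \citet{Rio94} and \citet{Koltchinskii} treat function classes under bounded variation or Haar approximation conditions. A general martingale has none of this structure. The standard tool is then Skorokhod embedding \citep{Strassen}, whose stopping times fluctuate by $\sqrt n$ and so give an error of about $n^{1/4}$. To our knowledge no logarithmic rate was known for sums of arbitrary independent bounded martingales.

The dyadic scheme of KMT, and its Stein's method version in \citet{Chatterjee}, work with the law of a sum conditional on its coarser increments. We have no control of such laws, and proceed differently. We write an interpolation between two laws as a flow and expand its velocity in Hermite polynomials, following the approach to Wasserstein bounds of \citet{LNP} and \citet{Bonis}. Three further ingredients give (\ref{intro}). First, each term of the expansion is made to move only the finest Haar coefficient that it involves. Second, the resulting velocity is bounded by a Bessel inequality for monomials in martingale differences. Third, the Gaussian smoothing that the flow requires is produced in about $\ln n$ rounds, whose errors are decoupled by hypercontractivity. Replacing summands in rounds, and matching third moments, are ideas in the tradition of \citet{Sakhanenko} and \citet{Zaitsev}.

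Our sharp results assume independence over $t$. Under physical dependence we obtain a dimension-free coupling, but do not claim that its rate is optimal.

Section \ref{sec:main} contains the main results, Section \ref{sec:app} an application, and Section \ref{sec:end} concludes. All proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $\mathcal L_p$-norm. For a measure $\nu$, $\nu(f):=\int f\,d\nu$. $\cB$ is standard Brownian motion. $K,c>0$ are universal constants whose values may change, and a subscript shows any dependence on a parameter. Random vectors \emph{can be coupled} if copies of them with the stated property exist on one probability space. Couplings that share a marginal are joined by taking them conditionally independent given it. All bounds are finite sample, so the array and $k$ may depend on $n$.

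\section{High dimensional Gaussian coupling}\label{sec:main}

\begin{assumption}[martingale coordinates]\label{as}
The vectors $x_t=[x_{i,t}]_{i=1}^k$, $1\le t\le n$, are independent. For each $t$, $\{x_{i,t}\}_{i=0}^k$ is a square integrable martingale with $x_{0,t}=0$.
\end{assumption}

Put $v_i:=\E\cS_i^2$ and $\cV:=v_k$. Then $\E\cS_i\cS_j=v_{i\wedge j}$. Hence the centered Gaussian vector $\cG$ with the covariance of $\cS$ is distributed as $[\cB(v_i)]_{i=1}^k$.

\subsection{Bounded arrays}

The first lemma supplies the key estimate. It says that the monomials of a given degree in bounded martingale differences satisfy Bessel's inequality, with a constant that does not depend on the number of variables.

\begin{lemma}\label{lm:bessel}
Let $\nu$ be a finite positive combination of laws of martingale difference sequences $\xi\in\R^N$ whose partial sums lie in $[-2,2]$. If $\max_a\nu(\xi_a^2)\le\kappa$, then every homogeneous polynomial $Q(\xi)=\sum_\beta c_\beta\xi^\beta$ of degree $d\ge1$ satisfies
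\[
\nu(Q^2)\le160^{d-1}\kappa\sum_\beta c_\beta^2 .
\]
\end{lemma}

For $y\in\R^k$ and an interval $J=\{i+1,\dots,j\}$ write $y(J):=y_j-y_i$, with $y_0:=0$. A \emph{clock} is a finite measure $w$ on $\{1,\dots,k\}$. Let $\cN(w)$ be the centered Gaussian law on $\R^k$ with independent increments and $\operatorname{var}y(J)=w(J)$. For $D\subseteq\{1,\dots,n\}$ define
\[
\cS^D:=\sum_{t\in D}x_t\quad\text{and}\quad v^D(J):=\sum_{t\in D}\E x_t(J)^2 .
\]
Let $\Gamma^D$ be compound Poisson with L\'evy measure $\frac18\sum_{t\in D}\law(2x_t)$. It has mean zero, half the covariance of $\cS^D$, and the same third moments. We drop $D$ when $D=\{1,\dots,n\}$, so that $\cG\sim\cN(v)$.

The next lemma replaces summands when some Gaussian noise is already present.

\begin{lemma}\label{lm:replace}
Let Assumption \ref{as} hold with $|x_{k,t}|\le1$. Let $W\sim\cN(w)$ and $W'\sim\cN(w+v^D/2)$. Suppose $\{1,\dots,k\}$ splits into $N$ intervals $J$ with $w(J)\ge2$ and $w(J)+v^D(J)\le400$.

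\medskip\noindent $a.$ An independent pair $(\cS^D,W)$ can be coupled with an independent pair $(\Gamma^D,W')$ so that
\[
\|\cS^D_i+W_i-\Gamma^D_i-W'_i\|_p\le Kp\quad\text{for all $i$ and }p\ge2 .
\]
$b.$ An independent pair $(\Gamma^D,W)$ can be coupled with $W'$ so that
\[
\|\Gamma^D_i+W_i-W'_i\|_p\le K\big\{p+\sqrt{p\ln(2N)}\big\}\quad\text{for all $i$ and }p\ge2 .
\]
\end{lemma}

The bound in ($a$) does not depend on $N$, and the replacement leaves more Gaussian noise than it found. We apply it to geometrically growing groups of summands, and then apply ($b$) once. This gives the main result.

\begin{theorem}[Gaussian coupling: martingale over $i$]\label{th:main}
Let Assumption \ref{as} hold with $|x_{k,t}|\le b$ for all $t$. Then $\cS$ and $\cG$ can be coupled so that, for a universal constant $K$,
\[
\E\exp\Big\{\frac1{Kb}\max_{1\le i\le k}|\cS_i-\cG_i|\Big\}\le2+\frac{\cV}{b^2}.
\]
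\end{theorem}

\begin{remark}
Since $\cV\le nb^2$, Markov's inequality gives (\ref{intro}). By Jensen's inequality, $|\E f(\cS)-\E f(\cG)|\le Kb\ln(2+n)$ for every $f$ that is $1$-Lipschitz in the maximum norm. Ranges, drawdowns and scan statistics are therefore covered along with maxima.
\end{remark}

\begin{remark}\label{rm:cont}
The theorem extends to independent zero mean c\`adl\`ag martingales $\{x_t(s):0\le s\le1\}$ bounded by $b$, with $\cG(s)=\cB(\E\cS(s)^2)$. Apply it on finite grids that increase to the rationals in $[0,1]$. Extend each coupling to $\cB$ and to the values of $\cS$ at all rationals. The marginals are fixed, so a subsequence converges weakly. The bound passes to the limit on every grid, and right continuity does the rest.
\end{remark}

\begin{example}[\textbf{Classical Cases}]
If $x_{i,t}=e_t\one\{t\le i\}$ with independent, centered and bounded $e_t$, we recover the KMT--Sakhanenko theorem for bounded summands. If $x_t(s)=(\one\{U_t\le s\}-s)/(1-s)$ with iid uniform $U_t$ and $s\le1/2$, we recover the KMT theorem for the empirical process on $[0,1/2]$. The proof uses neither result.
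\end{example}

\subsection{Rectangles and the maximum}

Define $\rho:=\sup_A|\PP(\cS\in A)-\PP(\cG\in A)|$, where $A$ ranges over products of $k$ closed, possibly unbounded, intervals.

\begin{theorem}[Berry--Esseen bound in any dimension]\label{th:BE}
Let the conditions of Theorem \ref{th:main} hold with $\cV>0$, and write $\Lambda:=\ln(2+\cV/b^2)$.

\medskip\noindent $a.$ If $v_1>0$ then $\rho\le Kb\Lambda/\sqrt{v_1}$.

\medskip\noindent $b.$ $\sup_z|\PP(\max_i|\cS_i|\le z)-\PP(\max_i|\cG_i|\le z)|\le Kb\Lambda/\sqrt{\cV}$.
\end{theorem}

Part ($b$) allows the early coordinates to have arbitrarily small variance. For fixed $b$ and variances of order $n$, both bounds are $O(\ln(n)/\sqrt n)$. One might suspect that the logarithm comes only from the use of a coupling, since an iid random walk between Lipschitz boundaries has error $O(1/\sqrt n)$ \citep{Nagaev}. For rectangles it is in fact necessary.

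\begin{theorem}[sharpness]\label{th:lower}
For every large $n$ there is an array satisfying Assumption \ref{as}, with $|x_{k,t}|\le1$, $v_1\ge n/2$ and $k\le n$, for which $\rho\ge c\ln(n)/\sqrt n$.
\end{theorem}

Thus the worst case of $\rho$ over all dimensions and all arrays with $|x_{k,t}|\le1$ and $v_1\ge n/2$ is of exact order $\ln(n)/\sqrt n$.

\subsection{Unbounded and physical dependent arrays}

Tail conditions are needed only for the last coordinate.

\begin{theorem}[Gaussian coupling: general tails]\label{th:tails}
Under Assumption \ref{as}, for each $b>0$ the vectors $\cS$ and $\cG$ can be coupled so that
\[
\Big\|\max_i|\cS_i-\cG_i|\Big\|_2\le Kb\ln\Big(2+\frac{\cV}{b^2}\Big)+4\Big(\sum_{t=1}^n\E x_{k,t}^2\one\{|x_{k,t}|>b\}\Big)^{1/2}.
\]
\end{theorem}

\begin{remark}
The error is $o(\sqrt{\cV})$ under Lindeberg's condition on $\{x_{k,t}\}$. It is $O((\ln n)^{1+1/\gamma})$ if $\E\exp\{|x_{k,t}|^\gamma\}$ is uniformly bounded. It is $O(n^{1/p}(\ln n)^{1-2/p})$ if $\|x_{k,t}\|_p$ is uniformly bounded for some $p>2$.
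\end{remark}

Now drop independence over $t$. Let $\epsilon_t=[\epsilon_{i,t}]_{i=1}^k$, $t\in\mathbb Z$, be iid vectors, and let
\begin{equation}\label{phys}
x_{k,t}=g_t(\epsilon_t,\epsilon_{t-1},\dots),\qquad x_{i,t}=\E(x_{k,t}\mid\mathfrak F_i),\qquad\mathfrak F_i:=\sigma(\epsilon_{j,s}:j\le i,\ s\in\mathbb Z),
\end{equation}
with $\E x_{k,t}=0$. Following \citet{Wu}, let $x'_{k,t}(m)$ be $x_{k,t}$ with $\epsilon_{t-m}$ replaced by an independent copy. Put $\theta(m):=\max_t\|x_{k,t}-x'_{k,t}(m)\|_p$ and $\Theta:=\sum_{m\ge0}\theta(m)$.

\begin{theorem}[Gaussian coupling: physical dependence over $t$]\label{th:phys}
Let (\ref{phys}) hold with $\|x_{k,t}\|_p<\infty$ and $\Theta<\infty$ for some $p>2$. For each integer $1\le L\le n$, $\cS$ and $\cG$ can be coupled so that
\[
\frac1{\sqrt n}\Big\|\max_i|\cS_i-\cG_i|\Big\|_2\le K_p\Big\{\sum_{m\ge1}\theta(m)\sqrt{1\wedge\frac mL}+\Theta\Big(\frac Ln\Big)^{1/2-1/p}\ln(2n)\Big\}.
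\]
\end{theorem}

If $\theta(m)$ is bounded by a fixed summable sequence, the choice $L=\lceil\sqrt n\rceil$ makes the right side tend to zero, however fast $k$ grows.

\section{Application: a pivotal max-test}\label{sec:app}

Many null hypotheses state that each sampling unit generates a martingale. Let $\{x_t(s):0\le s\le1\}$ be independent c\`adl\`ag processes with $x_t(0)=0$ and $|x_t(s)|\le b$. Define
\[
\cS(s):=\sum_{t=1}^nx_t(s),\qquad\hat{\cV}:=\sum_{t=1}^nx_t(1)^2,\qquad\mathcal T_n:=\hat{\cV}^{-1/2}\sup_s|\cS(s)|,
\]
with $\mathcal T_n:=0$ when $\hat{\cV}=0$.

\begin{theorem}\label{th:test}
If each $x_t(\cdot)$ is a martingale, $s\mapsto\E\cS(s)^2$ is continuous, and $\cV:=\E\cS(1)^2>0$, then
\[
\sup_z\Big|\PP(\mathcal T_n\le z)-\PP\Big(\sup_{s\le1}|\cB(s)|\le z\Big)\Big|\le\frac{Kb\ln(2+\cV/b^2)}{\sqrt{\cV}}.
\]
\end{theorem}

\begin{example}[\textbf{Specification Tests}]
Let $x_t(s)=e_t\one\{w_t\le s\}$, where $e_t$ is a bounded error and $w_t\in(0,1)$ has a continuous law. Under the hypothesis $\E(e_t|w_t)=0$ this is a martingale, and $\cS$ is the marked empirical process of \citet{Stute}. The conditional law of $e_t$ need not be smooth in $w_t$.
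\end{example}

\begin{example}[\textbf{Event Histories}]
Let $x_t(s)=\int_0^sH_t(u)\{dN_t(u)-\lambda_t(u)du\}$, where $N_t$ records at most one event and $H_t,\lambda_t$ are bounded and predictable. The hypothesis is that $N_t$ has intensity $\lambda_t$. Both $H_t$ and $\lambda_t$ may depend on the unit's whole covariate and censoring history, with no Markov assumption.
\end{example}

\section{Conclusion}\label{sec:end}

Martingale coordinates remove the dimension from the Gaussian approximation, as they do from the law of large numbers. For independent bounded vectors the coupling error is of order $\ln n$, the error over rectangles is of order $\ln(n)/\sqrt n$, and neither can be improved. We leave open whether a logarithmic or polylogarithmic coupling holds under geometric physical dependence. We also do not know whether the factor $(\ln n)^{1-2/p}$ under $p$ moments can be removed.

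\appendix
\section{Appendix: technical proofs}

Besides the inequalities of Doob, Burkholder, Bernstein and Berry--Esseen, Theorem \ref{th:main} and its consequences use two published results.

\medskip\noindent\textbf{Hypercontractivity} \citep{Nelson}. If $Z,Z'$ are independent copies of a centered Gaussian vector, then
\[
\big\|\E\big[g(Z/\sqrt3+\sqrt{2/3}\,Z')\mid Z\big]\big\|_4\le\|g(Z)\|_2 .
\]
Also, a Gaussian polynomial $Q$ of degree $d$ satisfies $\|Q\|_p\le p^{d/2}\|Q\|_2$ for $p\ge2$.

\medskip\noindent\textbf{Superposition} \citep[Theorem 8.2.1]{AGS}. Let $\pi_r$, $0\le r\le1$, be a weakly continuous curve of laws on $\R^N$. Let $u_r(y)$ be a Borel vector field with $\int_0^1\pi_r(|u_r|^2)dr<\infty$ and $\frac d{dr}\pi_r(f)=\pi_r(\nabla f\cdot u_r)$ for all $f\in C_c^\infty$. Then there is a random absolutely continuous path $\gamma$ with $\gamma_r\sim\pi_r$ for all $r$, and $\dot\gamma_r=u_r(\gamma_r)$ for almost all $r$.

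\pf{Lemma \ref{lm:bessel}} Consider one of the martingale difference sequences, with natural filtration $\mathcal F_a$. Since $|\xi_a|\le4$ and the partial sums lie in $[-2,2]$, we have $\E(\sum_{a'\ge a}\xi_{a'}^2|\mathcal F_a)\le20$.

We first recall Fefferman's inequality \citep[cf.][]{Garsia}. Let $y_a$ be adapted and $Y_a:=(\sum_{a'\le a}y_{a'}^2)^{1/2}$. Summation by parts gives $\E\sum_a\xi_a^2Y_a\le20\E Y_N$. Also $\sum_ay_a^2/Y_a\le2Y_N$, with $0/0:=0$. Hence $\E\sum_a|\xi_ay_a|\le\sqrt{40}\,\E Y_N$ by Cauchy--Schwarz. Apply this to $y_a\E(f|\mathcal F_a)$, where $f\ge0$ and $\|f\|_2\le1$. Doob's inequality gives $\E f\sum_a|\xi_ay_a|\le2\sqrt{40}\|Y_N\|_2$. By duality,
\begin{equation}\label{feff}
\E\Big(\sum_a\xi_ay_a\Big)^2\le160\sum_a\E y_a^2 .
\end{equation}
This is linear in the law, so it holds for $\nu$.

The case $d=1$ of the lemma is orthogonality of martingale differences. For $d\ge2$, group the monomials by their last variable to write $Q=\sum_a\xi_aQ_a(\xi_1,\dots,\xi_a)$. The $Q_a$ are homogeneous of degree $d-1$, and together they have the same coefficients as $Q$. Now (\ref{feff}) gives $\nu(Q^2)\le160\sum_a\nu(Q_a^2)$, and induction finishes the proof. \QED

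\bigskip
Lemma \ref{lm:replace} rests on the following transport result. In it, vectors in $\R^N$ represent increments. Write
\[
T_qf(y,\xi):=f(y+\xi)-\sum_{d=0}^q\frac{(\xi\cdot\nabla)^df(y)}{d!}.
\]

\begin{lemma}\label{lm:flow}
Let $\nu$ and $\kappa$ be as in Lemma \ref{lm:bessel}, and $q\in\{2,3\}$. Let $Y_r=U_r+W$, $0\le r\le1$, be continuous in law, and let $\mu_r$ be random signed measures with $|\mu_r|\le\nu$, all jointly measurable in $r$ and the sample point. Assume $W\sim N(0,I_N)$ is independent of $(U_r,\mu_r)$, and
\begin{align}
&\frac d{dr}\E f(Y_r)=\E\int T_qf(Y_r,\xi)\mu_r(d\xi)\quad\text{for all }f\in C_c^\infty,\label{gen}\\
&\|\one_J\cdot Y_r\|_p\le\kappa\big(\sqrt{p|J|}+p\big)\quad\text{for }r\in\{0,1\},\ p\ge2\text{ and all intervals }J.\label{crude}
\end{align}
Then $Y_0$ and $Y_1$ can be coupled so that, for all $s\le N$ and $p\ge2$,
\[
\big\|\one_{\{1,\dots,s\}}\cdot(Y_1-Y_0)\big\|_p\le K_\kappa\big\{p+\one\{q=2\}\sqrt{p\ln(2N)}\big\}.
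\]
\end{lemma}

\noindent\textbf{Proof.} We may assume $N=2^m$, by appending coordinates in which $\xi$ and $U_r$ vanish and $W$ is independent standard normal. This changes $\kappa$ by at most a universal constant.

\step{Step 1 (Haar basis).} For $0\le j\le m$ put $\ell_j:=2^{m-j}$. Let $P_j$ be the orthogonal projection onto vectors that are constant on the dyadic blocks of length $\ell_j$. Let $\{h_I\}$ be the orthonormal Haar basis. Its level $0$ vector is constant, and its level $j$ vectors span the range of $P_j-P_{j-1}$. Order the indices $I$ so that levels are nondecreasing. Write $\hat\xi_I:=h_I\cdot\xi$. By orthogonality of martingale differences, $\nu(\hat\xi_I^2)\le\kappa$.

The sums of $\xi$ over blocks of length $\ell_j$ satisfy the conditions of Lemma \ref{lm:bessel} with constant $\kappa\ell_j$. Divided by $\sqrt{\ell_j}$, they are the coordinates of $P_j\xi$ in an orthonormal basis. The dual form of Lemma \ref{lm:bessel} therefore gives, for all $\psi\in\mathcal L_2(\nu)$ and $d\ge1$,
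\begin{equation}\label{dual}
\big|\nu\big(\psi\,(P_j\xi)^{\otimes d}\big)\big|^2\le d!\,160^{d-1}\kappa\,\ell_j^{1-d}\,\nu(\psi^2).
\end{equation}
Here we used that each monomial occurs at most $d!$ times among the entries of a $d$-th tensor power.

\step{Step 2 (the flow).} Let $H_\alpha$ be the multivariate monic Hermite polynomials, so $\E H_\alpha(\hat W)^2=\alpha!$. For fixed $y$ and $\xi$, expanding $\exp\{\xi\cdot W-|\xi|^2/2\}$ gives
\[
\E T_qf(y+W,\xi)=\sum_{|\alpha|>q}\frac{\hat\xi^\alpha}{\alpha!}\E\big[f(y+W)H_\alpha(\hat W)\big].
\]
Let $I$ be the \emph{last} index with $\alpha_I\ge1$, and write $\alpha=\beta+e_I$, where $e_I$ is the unit multi-index. Gaussian integration by parts turns the expectation into $\E[h_I\cdot\nabla f(y+W)H_\beta(\hat W)]$. So the right side of (\ref{gen}) equals $\E[\nabla f(Y_r)\cdot\Xi_r]$, where
\[
\Xi_r:=\sum_Ih_I\sum_{d\ge q}\Xi_{I,d},\qquad\Xi_{I,d}:=\sum_{\substack{|\beta|=d\\ \beta_{I'}=0\text{ for }I'>I}}\frac{\mu_r(\hat\xi_I\hat\xi^\beta)}{(\beta+e_I)!}H_\beta(\hat W).
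\]
As $\nu$ is finite with bounded support, these series converge in $\mathcal L_2$, uniformly in $r$.

Apply superposition with $u_r(y):=\E(\Xi_r|Y_r=y)$, and take $(\gamma_0,\gamma_1)$ as the coupling. It does not depend on $p$ or $s$. By the inequalities of Minkowski and Jensen, for every fixed $z\in\R^N$,
\begin{equation}\label{speed}
\|z\cdot(Y_1-Y_0)\|_p\le\sup_r\|z\cdot\Xi_r\|_p .
\end{equation}

If $I$ has level $j$, then $\Xi_{I,d}$ involves only levels up to $j$. Use (\ref{dual}) with $\psi=\hat\xi_I\,d\mu_r/d\nu$ to obtain
\begin{equation}\label{chaos}
\E(\Xi_{I,d}^2|\mu_r)\le\frac1{d!}\big|\mu_r\big(\hat\xi_I(P_j\xi)^{\otimes d}\big)\big|^2\le160^{d}\kappa^2\ell_j^{1-d}.
\end{equation}

\step{Step 3 (fine levels).} Fix $p$ and $s$, and let $z:=\one_{\{1,\dots,s\}}$. Call level $j$ \emph{coarse} if $\ell_j\ge640p$. Let $P$ project onto the coarse levels, with $P=0$ if there are none. Then $z-Pz$ is a combination, with coefficients in $[-1,1]$, of the indicators of at most two intervals of length at most $1280p$. By (\ref{crude}), under any coupling,
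\[
\|(z-Pz)\cdot(Y_1-Y_0)\|_p\le K_\kappa p .
\]
By (\ref{speed}) it remains to bound $\|Pz\cdot\Xi_r\|_p$.

\step{Step 4 (coarse levels, $d\ge3$).} At each level $j$ there is at most one index $I_j$ with $\lambda_j:=z\cdot h_{I_j}\ne0$, and $|\lambda_j|\le\sqrt{\ell_j}$. Hypercontractivity and (\ref{chaos}) give
\[
\|\lambda_j\Xi_{I_j,d}\|_p\le\kappa\ell_j(160p/\ell_j)^{d/2}.
\]
At a coarse level the sum over $d\ge3$ is at most $K_\kappa p^{3/2}\ell_j^{-1/2}$. The sum of this over the coarse levels is at most $K_\kappa p$. This proves the case $q=3$.

\step{Step 5 (coarse levels, $d=2$).} Condition on $\mu_r$. Then $\lambda_j\Xi_{I_j,2}=\hat W^{\top}A_j\hat W-\operatorname{tr}A_j$ for a symmetric matrix $A_j$. Its $(I',I'')$ entry vanishes unless both levels are at most $j$, and is bounded in absolute value by $\sqrt{\ell_j}\,|\mu_r(\hat\xi_{I_j}\hat\xi_{I'}\hat\xi_{I''})|$. For $g\le j$ and $I=I_j$, Cauchy--Schwarz and (\ref{dual}) give
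\begin{align*}
\big|\mu_r(\hat\xi_I\,P_g\xi\otimes P_j\xi)\big|^2
&=\iint\hat\xi_I\hat\xi'_I\,(P_g\xi\cdot P_g\xi')(P_j\xi\cdot P_j\xi')\,\mu_r(d\xi)\mu_r(d\xi')\\
&\le\big|\nu\big(|\hat\xi_I|(P_g\xi)^{\otimes2}\big)\big|\times\big|\nu\big(|\hat\xi_I|(P_j\xi)^{\otimes2}\big)\big|
\le320\kappa^2(\ell_g\ell_j)^{-1/2}.
\end{align*}
So the block of $A_j$ between levels $g\le g'\le j$ has Euclidean norm at most $K_\kappa2^{-(j-g)/4}$.

Let $A$ be the sum of the $A_j$ over coarse $j$. Summing over $j\ge g\vee g'$, its $(g,g')$ block has Euclidean norm at most $K_\kappa2^{-|g-g'|/4}$. Hence $\|A\|\le K_\kappa$ and $|A|\le K_\kappa\sqrt{m+1}$. Diagonalize $A$ and use Bernstein's inequality:
\[
\|\hat W^{\top}A\hat W-\operatorname{tr}A\|_p\le K\big(\sqrt p\,|A|+p\|A\|\big)\le K_\kappa\big(\sqrt{p(m+1)}+p\big).
\]
This proves the case $q=2$. \QED

\pf{Lemma \ref{lm:replace}} By Bernstein's inequality, for every interval $J$ and $p\ge2$,
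\begin{equation}\label{bern}
\|\cS^D(J)\|_p+\|\Gamma^D(J)\|_p\le K\big(\sqrt{p\,v^D(J)}+p\big).
\end{equation}
The Gaussian vectors satisfy the same bound with their own clocks. So within one interval of the given partition, every increment has $\mathcal L_p$-norm at most $Kp$. It therefore suffices to couple the vectors of increments over the $N$ intervals, and to bound their partial sums. The full vectors and pairs are then drawn from their conditional laws. Also, (\ref{bern}) verifies (\ref{crude}) in both cases below.

Let $\xi_t\in\R^N$ hold the increments of $x_t$. Sums over $t$ run over $D$. Since $w(J)\ge2$, the increments of the Gaussian vector with clock $w$ can be written as $W^1+W^2+W^3$. The three terms are independent and Gaussian, and $W^1,W^2\sim N(0,I_N)$. Let $C(r)$ be a compound Poisson process with L\'evy measure $\frac18\sum_t\law(2\xi_t)$. Let $Z(r)$ be a Brownian motion with covariance $\frac r2\sum_t\E\xi_t\xi_t^{\top}$. All are independent. Their generators are
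\[
\mathcal A_Cf(y)=\frac18\sum_t\E\{f(y+2\xi_t)-f(y)\},\qquad\mathcal A_Zf(y)=\frac14\sum_t\E(\xi_t\cdot\nabla)^2f(y).
\]
In both claims $W^1$ plays the role of $W$ in Lemma \ref{lm:flow}.

\step{Claim (b).} Take $Y_r:=C(r)+Z(1-r)+W^1+W^2+W^3$. Since $(\mathcal A_C-\mathcal A_Z)f(y)=\frac18\sum_t\E T_2f(y,2\xi_t)$, Lemma \ref{lm:flow} applies with $q=2$ and $\mu_r=\nu=\frac18\sum_t\law(2\xi_t)$.

\step{Claim (a).} Let $\eta_t$ be the indicator that an independent uniform variable is at most $r$. Take
\[
Y_r:=\sum_t\eta_t\xi_t+C(1-r)+Z(1-r)+W^1+W^2+W^3,\qquad Y^t_r:=Y_r-\eta_t\xi_t .
\]
With $M_tf(y):=\E f(y+\xi_t)-f(y)$ we have $\E g(Y_r)=\E(g+rM_tg)(Y_r^t)$ for bounded $g$. Therefore
\begin{align}
\frac d{dr}\E f(Y_r)&=\sum_t\E M_tf(Y^t_r)-\E(\mathcal A_C+\mathcal A_Z)f(Y_r)\notag\\
&=\E\Big(\sum_tM_t-\mathcal A_C-\mathcal A_Z\Big)f(Y_r)-r\sum_t\E M_t^2f(Y_r^t).\label{deriv}
\end{align}

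We move the last term from $Y_r^t$ to $Y_r$ with a bounded weight. The law of $\eta_t\xi_t+W^2$ has density
\[
L_t(y)=\E\exp\{\eta_t\xi_t\cdot y-\eta_t|\xi_t|^2/2\}
\]
with respect to $N(0,I_N)$. Since $\E\xi_t=0$ and $\E|\xi_t|^2=\E x_{k,t}^2\le1$, Jensen's inequality gives $L_t\ge e^{-1/2}$. So $\omega_t:=1/L_t(\eta_t\xi_t+W^2)$ is less than $2$, and $\E g(Y_r^t)=\E\omega_tg(Y_r)$ for bounded $g$. Thus (\ref{deriv}) is the expectation of
\[
\Big(\sum_t(M_t-r\omega_tM_t^2)-\mathcal A_C-\mathcal A_Z\Big)f(Y_r).
\]

This operator annihilates polynomials of degree at most three. Indeed $M_t$ lowers degrees by two, and $\sum_tM_t$ has the same second and third order Taylor terms as $\mathcal A_C+\mathcal A_Z$. Subtract from $f$ its cubic Taylor polynomial at $Y_r$. We obtain (\ref{gen}) with $q=3$ and
\[
\mu_r=\sum_t\Big\{(1+2r\omega_t)\law(\xi_t)-r\omega_t\law(\xi_t+\xi_t')-\tfrac18\law(2\xi_t)\Big\},
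\]
where $\xi_t'$ is an independent copy of $\xi_t$. This measure is independent of $W^1$, jointly with $Y_r-W^1$. It is dominated by
\[
\nu:=5\sum_t\{\law(\xi_t)+\law(\xi_t+\xi_t')+\law(2\xi_t)\},
\]
which satisfies the conditions of Lemma \ref{lm:bessel} with a universal $\kappa$. Lemma \ref{lm:flow} completes the proof. \QED

\pf{Theorem \ref{th:main}} By scaling let $b=1$. Replace each step $i-1\to i$ by $n$ steps, in the $t$-th of which only $x_t$ moves. This preserves the assumptions and only adds coordinates. So we may assume $v(\{i\})\le1$ for all $i$. Suppose first that $\cV\ge30$.

\step{Step 1 (halving the sample).} Let $U\subseteq\{1,\dots,n\}$, and let $\mathcal P$ be a partition of $\{1,\dots,k\}$ into intervals. We claim that some $U'\subseteq U$ satisfies
\begin{equation}\label{BF}
|v^{U'}(J)-v^U(J)/2|\le1\quad\text{for all }J\in\mathcal P .
\end{equation}
This is the rounding argument of \citet{BeckFiala}. The numbers $a_{J,t}:=\E x_t(J)^2$ satisfy $\sum_Ja_{J,t}\le1$. Start from $y_t=1/2$ for $t\in U$. Call $t$ free if $0<y_t<1$, and call $J$ heavy if $\sum_{t\text{ free}}a_{J,t}>1$. While some $t$ is free, there are fewer heavy $J$ than free $t$. So the free $y_t$ can be moved until one reaches $0$ or $1$, keeping $\sum_ta_{J,t}y_t$ fixed for every heavy $J$. Repeat until none is free. Once $J$ is not heavy, its sum changes by at most $1$ in total. Take $U':=\{t:y_t=1\}$.

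Put $U_0:=\{1,\dots,n\}$ and $u_j:=v^{U_j}$. While $u_j$ has total mass at least $30$, choose a partition $\mathcal P_j$ into intervals with $30\le u_j(J)\le61$. Then obtain $U_{j+1}$ from (\ref{BF}) applied to $U_j$ and $\mathcal P_j$. On each $J\in\mathcal P_j$, both $U_{j+1}$ and $U_j\setminus U_{j+1}$ carry between $7/15$ and $8/15$ of $u_j(J)$, hence at least $14$. The process stops at some $m\le K\ln\cV$, where $u_m$ has mass below $30$. Then $u_{m-1}$ has mass below $65$.

Set $D_j:=U_j\setminus U_{j+1}$ for $j\le m-2$, $D_{m-1}:=U_{m-1}$, and $d_j:=v^{D_j}$. The $D_j$ partition $\{1,\dots,n\}$. For $j\le m-2$, an interval of $\mathcal P_{j+1}$ contains at most four intervals of $\mathcal P_j$, since $5\times14>61$. So it meets at most six. Hence
\begin{equation}\label{clocks}
d_{j+1}(J)\ge14\quad\text{and}\quad u_j(J)\le366\quad\text{for }J\in\mathcal P_{j+1}.
\end{equation}

\step{Step 2 (the rounds).} Define clocks by $w_m:=0$, $w_j':=w_{j+1}+d_j/2$ and $w_j:=w_j'/3$. Then $d_j/6\le w_j\le u_j$. By (\ref{clocks}), Lemma \ref{lm:replace} applies for $j\le m-2$ with $D=D_j$, $w=w_{j+1}$ and the partition $\mathcal P_{j+1}$. So there is a joint law for the independent pairs $(\cS^{D_j},W_{j+1})$ and $(\Gamma^{D_j},W_j')$, with $W_{j+1}\sim\cN(w_{j+1})$ and $W_j'\sim\cN(w_j')$, under which
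\[
E_j:=\cS^{D_j}+W_{j+1}-\Gamma^{D_j}-W_j'
\]
satisfies
\begin{equation}\label{round}
\|\exp\{c|E_{j,i}|\}\|_4\le2\quad\text{for every coordinate }i .
\end{equation}
For $j=m-1$ we have $W_m=0$, and (\ref{round}) holds by (\ref{bern}) with all the vectors independent.

Carry out the rounds in the order $j=m-1,\dots,0$. In round $j$, draw $(\cS^{D_j},\Gamma^{D_j},W_j')$ from its conditional law given $W_{j+1}$, using new randomness. Then draw $W_j''\sim\cN(w_j')$ independently of everything so far, and set
\[
W_j:=\tfrac13W_j'+\tfrac{\sqrt2}3W_j'',\qquad R_j:=W_j'-W_j .
\]
Then $W_j\sim\cN(w_j)$ and $R_j\sim\cN(w_j'-w_j)$, and $\Gamma^{D_j},W_j,R_j$ are independent.

Since $\cS^{D_j}$ is independent of $W_{j+1}$, it is independent of all earlier rounds. So $\cS:=\sum_j\cS^{D_j}$ has the required law. Later rounds depend on round $j$ only through $W_j$, so $(\Gamma^{D_j},R_j)$ is independent of them. It follows that $\Gamma^{D_0},\dots,\Gamma^{D_{m-1}},W_0',R_1,\dots,R_{m-1}$ are mutually independent. Summing the $E_j$ gives
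\[
\sum_jE_j=\cS-\Gamma-W,\qquad\Gamma:=\sum_j\Gamma^{D_j},\qquad W:=W_0'+\sum_{j\ge1}R_j .
\]
Here $\Gamma$ has the compound Poisson law attached to the whole sample, and $W\sim\cN(v/2)$ is independent of $\Gamma$.

\step{Step 3 (decoupling the rounds).} Fix $i$ and let $F_j:=\exp\{c|E_{j,i}|\}$. Put $g_0:=1$ and $g_j(W_j):=\E(F_{j-1}\cdots F_0|W_j)$. By construction,
\[
g_{j+1}(W_{j+1})=\E\big[F_j\,\E\{g_j(W_j)|W_j'\}\mid W_{j+1}\big].
\]
As $\sqrt3W_j=W_j'/\sqrt3+\sqrt{2/3}\,W_j''$, hypercontractivity gives $\|\E\{g_j(W_j)|W_j'\}\|_4\le\|g_j(W_j)\|_2$. H\"older's inequality and (\ref{round}) then yield
\[
\|g_{j+1}(W_{j+1})\|_2\le2\|g_j(W_j)\|_2 .
\]
Since $W_m=0$, we conclude that
\begin{equation}\label{phase1}
\E\exp\{c|\cS_i-\Gamma_i-W_i|\}\le\E\prod_jF_j\le2^m\le\cV^K .
\end{equation}

\step{Step 4 (completion).} Apply Lemma \ref{lm:replace}.b to the whole sample, with $w=v/2$ and the partition $\mathcal P_0$. It couples $(\Gamma,W)$ with $\cG\sim\cN(v)$ so that $\|\Gamma_i+W_i-\cG_i\|_p\le K(p+\ln\cV)$ for all $i$ and $p\ge2$. Expanding the exponential gives $\E\exp\{c|\Gamma_i+W_i-\cG_i|\}\le\cV^K$. Together with (\ref{phase1}) and Cauchy--Schwarz,
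\[
\max_i\E\exp\{c|\cS_i-\cG_i|\}\le\cV^K .
\]

Use this at the at most $\cV$ endpoints of the intervals of $\mathcal P_0$. Both $\cS$ and $\cG$ are martingales, and $v(J)\le61$ on each interval. By Doob's inequality and (\ref{bern}), their oscillations over each interval have uniformly bounded exponential moments. Bounding the exponential of a maximum by the sum of the exponentials gives
\[
\E\exp\{c\max_i|\cS_i-\cG_i|\}\le(2+\cV)^K .
\]
If $\cV<30$, this holds for independent $\cS$ and $\cG$ by the oscillation bound alone. Finally, Jensen's inequality reduces the exponent $K\ge1$ to $1$, on replacing $c$ by $c/K$. \QED

\pf{Theorem \ref{th:BE}} By Theorem \ref{th:main}, for $\delta:=Kb\Lambda$,
\begin{equation}\label{delta}
\PP\big(\max_i|\cS_i-\cG_i|>\delta\big)\le(2+\cV/b^2)^{-1}\le b/\sqrt{\cV}.
\end{equation}

\step{Claim (a).} Let $A=\prod_i[a_i,a_i']$. Suppose $\max_i|\cS_i-\cG_i|\le\delta$ and exactly one of $\cS,\cG$ is in $A$. Then $\max_i(\cG_i-a_i')$ or $\max_i(a_i-\cG_i)$ lies in $[-\delta,\delta]$. Each of these maxima, if finite, is $\pm\cG_1$ plus an independent variable. Its density is therefore at most $v_1^{-1/2}$, and the claim follows.

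\step{Claim (b).} Scale so that $\cV=1$. By (\ref{delta}) it suffices to show that $M:=\max_i|\cB(v_i)|$ has density at most $K$.

Let $F$ be the distribution function of the maximum of $|\cB|$ over any finite set of times in $[0,4z^2]$. It is log-concave, by log-concavity of Gaussian measure, and $F(z/2)\ge c$ by Brownian scaling. So its right derivative satisfies
\begin{equation}\label{logc}
F'(z)\le(\ln F)'(z)\le(2/z)\ln\{1/F(z/2)\}\le K/z .
\end{equation}
This settles $z\ge1/2$.

For $z<1/2$ and $0<h\le z$, the event $z<M\le z+h$ forces $|\cB(1)|\le2z$. Put $\Delta:=\cB(1)-\cB(z^2)$, whose density is at most $1$. By (\ref{logc}) and independence of increments, the case where the maximum is attained at some $v_i\le z^2$ has probability at most $(Kh/z)\times4z$. Otherwise, given the increments of $\cB$ after time $z^2$, the variable $\cB(z^2)$ must lie in one of two intervals of length $h$. It must also satisfy $|\cB(z^2)|\ge|\Delta|-2z$. This case has probability at most
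\[
(2h/z)\,\E\exp\{-[(|\Delta|/z-2)^+]^2/2\}\le Kh .
\]
\QED

\pf{Theorem \ref{th:lower}} We build a random walk observed on a Cantor-like set, in which every scale shifts the expected maximum by a fixed amount. Let $R\ge4$ be a large integer and $\sigma_h:=R^h$. Constants do not depend on $R$ or $h$ until $R$ is fixed.

Let $\zeta_h$ be a sum of $2\sigma_h^2$ iid variables that equal $1$ with probability $1/3$ and $-1/2$ otherwise. It has mean $0$, variance $\sigma_h^2$ and third moment $\sigma_h^2/2$. Let $\tilde\zeta_h\sim N(0,\sigma_h^2)$. The $\mathcal L_2$-Wasserstein distance between a sum of bounded iid centered variables and the normal law of the same variance is bounded in the number of summands \citep{Rio09}. So we can couple with $\|\zeta_h-\tilde\zeta_h\|_2\le K$.

\step{Step 1 (one scale).} With $\phi$ the standard normal density, as $\sigma_h\to\infty$,
\begin{equation}\label{edge}
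\E(\zeta_h-a\sigma_h)^+-\E(\tilde\zeta_h-a\sigma_h)^+\to a\phi(a)/12\quad\text{uniformly in }a\in\R .
\end{equation}
To see this, let $\varphi$ be the characteristic function of $\zeta_h/\sigma_h$. Since $|y|=\pi^{-1}\int(1-\cos uy)u^{-2}du$, the difference equals
\[
\frac{\sigma_h}{2\pi}\int\operatorname{Re}\big[e^{-\mathrm iau}\{e^{-u^2/2}-\varphi(u)\}\big]u^{-2}du .
\]
On $|u|\le c\sigma_h$, the function $\sigma_h\{\varphi(u)-e^{-u^2/2}\}$ is bounded by $K|u|^3e^{-u^2/4}$ and converges to $(\mathrm iu)^3e^{-u^2/2}/12$. This gives the stated limit. The remaining range contributes $O(1/\sigma_h)$, because $|\varphi|$ has period $4\pi\sigma_h/3$ and a bounded integral over each period.

\step{Step 2 (recursion).} A path of order $0$ is a single point. A path of order $h$ consists of a path of order $h-1$, a step $\zeta_h-\sigma_h$, and another path of order $h-1$, all independent. Let $A_h$ be its maximum minus its final value, $B_h$ its maximum minus its initial value, and $X_h:=(A_h,B_h)$. If $X=(A,B)$ and $X'=(A',B')$ belong to the two halves, then
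\[
X_h=\Psi(X,X',\zeta_h):=(A'+Z^-,\,B+Z^+),\qquad Z:=\zeta_h-\sigma_h+B'-A .
\]
A tilde denotes the same construction with Gaussian steps. The path has total variance at most $2\sigma_h^2$ and total drift at most $2\sigma_h$ in absolute value. So $X_h/\sigma_h$ and $\tilde X_h/\sigma_h$ have uniformly sub-Gaussian tails.

Let $\delta_h:=\E B_h-\E\tilde B_h$. This also equals $\E A_h-\E\tilde A_h$, as the two paths have the same mean increment. Then $X_h^\circ:=X_h-(\delta_h,\delta_h)$ has the same mean as $\tilde X_h$. Define
\[
\Delta_h:=\sup\big\{|\E f(X_h^\circ)-\E f(\tilde X_h)|:f\in C^2(\R^2),\ \|\nabla^2f(y)\|\le e^{|y|/\sigma_h}\big\},
\]
so that $\Delta_0=0$.

We have $\delta_h-\delta_{h-1}=\E Z^+-\E\tilde Z^+$. First replace $\zeta_h$ by $\tilde\zeta_h$, using (\ref{edge}) with $a=1+(A-B')/\sigma_h$. Note that $\E|a-1|\le K/R$. Next, $Z$ is unchanged when $X,X'$ are replaced by $X^\circ,X'^\circ$. Replace these in turn by their Gaussian versions. Since $y\mapsto\E(\tilde\zeta_h+y)^+$ has second derivative at most $1/\sigma_h$, we obtain
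\begin{equation}\label{incr}
|\delta_h-\delta_{h-1}-\phi(1)/12|\le\varepsilon_R+2\Delta_{h-1}/\sigma_h ,
\end{equation}
where $\varepsilon_R$ does not depend on $h$, is bounded, and tends to $0$ as $R\to\infty$.

\step{Step 3 (bounding $\Delta_h$).} Take $f$ as in the definition of $\Delta_h$. As the means agree, we may assume that $f$ and $\nabla f$ vanish at $0$. Then $|\nabla f(y)|\le\sigma_he^{|y|/\sigma_h}$ and $|f(y)|\le\sigma_h^2e^{|y|/\sigma_h}$. We have
\[
X_h^\circ=\Psi(X^\circ,X'^\circ,\zeta_h)-(\delta_h-\delta_{h-1})(1,1).
\]
By Cauchy--Schwarz, dropping the last term and replacing $\zeta_h$ by $\tilde\zeta_h$ changes $\E f$ by at most $K\sigma_h(1+|\delta_h-\delta_{h-1}|)$. For $y=(y_1,y_2)$ and $y'=(y_1',y_2')$,
\[
\E f(\Psi(y,y',\tilde\zeta_h))=\int f(y_1'+z^-,\,y_2+z^+)\,\frac1{\sigma_h}\phi\Big(\frac{z+\sigma_h-y_2'+y_1}{\sigma_h}\Big)dz .
\]
Differentiating under the integral bounds the Hessian of this function by $Ke^{2(|y|+|y'|)/\sigma_h}$. As $2/\sigma_h\le1/\sigma_{h-1}$, replacing $X^\circ$ and $X'^\circ$ in turn by their Gaussian versions costs at most $K\Delta_{h-1}$.

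With (\ref{incr}), we get $\Delta_h\le K_1(\sigma_h+\Delta_{h-1})$ for a universal $K_1$. If $R\ge2K_1$, induction gives $\Delta_h\le2K_1\sigma_h$. The right side of (\ref{incr}) is then at most $\varepsilon_R+4K_1/R$. Fix $R$ so that this is at most $\phi(1)/24$. Then $\delta_h\ge h\phi(1)/24$ for all $h$.

\step{Step 4 (the array).} Let $h:=\lfloor\frac14\log_Rn\rfloor$ and $k:=2^h$. Number the points of the path of order $h$ by $i=1,\dots,k$. The path uses at most $4\sqrt n$ iid variables. Give each its own index $t$, and let $x_{i,t}$ equal that variable from the step where it enters onward, and $0$ before. For the other $n'\ge n/2$ indices $t$, let $x_{i,t}$ be an independent random sign, the same for all $i\ge1$.

Let $c_i$ be the sum of the drift sizes $\sigma_g$ over the steps up to point $i$. Then $\{\cS_i\le c_i\text{ for all }i\}=\{\cS_1+B_h\le0\}$, where $\cS_1$ is independent of $B_h$. By the Berry--Esseen theorem, Taylor's formula for the normal distribution function, and $\E B_h^3\le Kn^{3/4}$, this event has probability
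\[
1/2-\E B_h/\sqrt{2\pi n'}+O(n^{-1/2}).
\]
The same formula holds for $\cG$, with $\tilde B_h$ in place of $B_h$. Hence $\rho\ge\delta_h/\sqrt{2\pi n}-O(n^{-1/2})$, which is at least $c\ln(n)/\sqrt n$ for large $n$. \QED

\pf{Theorem \ref{th:tails}} We first record a perturbation bound. Suppose $\cS=\cS'+\cS''$, where both terms are zero mean martingales over $i$ for one filtration. Let $(\cG',\cG'')$ be centered Gaussian with the covariance of $(\cS',\cS'')$, and set $\cG=\cG'+\cG''$. Any coupling of $\cS'$ and $\cG'$ extends to these pairs. Doob's inequality for $\cS''$ and $\cG''$ gives
\begin{equation}\label{pert}
\big\|\max_i|\cS_i-\cG_i|\big\|_2\le\big\|\max_i|\cS_i'-\cG_i'|\big\|_2+4\|\cS_k''\|_2 .
\end{equation}

Now let $y_t$ be $x_{k,t}\one\{|x_{k,t}|\le b\}$ minus its mean, and put $\cS_i':=\sum_t\E(y_t|x_{1,t},\dots,x_{i,t})$. The summands are independent martingales bounded by $2b$, with total variance at most $\cV$. Theorem \ref{th:main} bounds the first term on the right of (\ref{pert}) by $Kb\ln(2+\cV/b^2)$. Finally, $\|\cS_k''\|_2^2\le\sum_t\E x_{k,t}^2\one\{|x_{k,t}|>b\}$. \QED

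\pf{Theorem \ref{th:phys}} Split $\{1,\dots,n\}$ into $N=\lceil n/L\rceil$ consecutive blocks $D$, all of length $L$ except possibly the last. Put
\[
y_D:=\sum_{t\in D}\E(x_{k,t}|\epsilon_s:s\in D),\qquad\cS_i':=\sum_D\E(y_D|\mathfrak F_i).
\]
The martingale $\E(y_D|\mathfrak F_i)$ depends only on the innovations in $D$. So these $N$ martingales satisfy Assumption \ref{as}. Define
\[
d_{t,m}:=\E(x_{k,t}|\epsilon_{t-m},\dots,\epsilon_t)-\E(x_{k,t}|\epsilon_{t-m+1},\dots,\epsilon_t).
\]
For fixed $m$ these are reverse martingale differences in $t$, and $\|d_{t,m}\|_p\le\theta(m)$.

The sum $y_D$ consists of the $d_{t,m}$ with both $t$ and $t-m$ in $D$. Burkholder's inequality gives $\|y_D\|_p\le K_p\sqrt L\,\Theta=:\tau$. For each $m$, at most $2n(1\wedge m/L)$ values of $t$ are left out. Hence
\[
\|\cS_k-\cS_k'\|_2\le\sqrt{2n}\sum_m\theta(m)\sqrt{1\wedge m/L}.
\]
Theorem \ref{th:tails} with $b=N^{1/p}\tau$ couples $\cS'$ and $\cG'$ with error at most $KN^{1/p}\tau\ln(2+N)$. Now apply (\ref{pert}). \QED

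\pf{Theorem \ref{th:test}} Let $\Lambda:=\ln(2+\cV/b^2)$ and $\delta:=b\Lambda/\sqrt{\cV}$. We may assume $\delta\le c$. By continuity of the variance, $\sup_s|\cG(s)|/\sqrt{\cV}$ has the law of $\sup_{s\le1}|\cB(s)|$.

By Remark \ref{rm:cont}, $\sup_s|\cS(s)-\cG(s)|\le K\delta\sqrt{\cV}$ outside an event of probability at most $e^{-\Lambda}$. The summands of $\hat{\cV}$ are bounded by $b^2$ and have total variance at most $b^2\cV$. So Bernstein's inequality gives $|\hat{\cV}/\cV-1|\le K\delta$ outside an event of probability at most $2e^{-\Lambda}$. We have $e^{-\Lambda}\le K\delta$. The claim follows because the density $f$ of $\sup_{s\le1}|\cB(s)|$ satisfies $\sup_z(1+z)f(z)<\infty$. \QED

\end{document}
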